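# What Is a Top-$m$ Ranking Worth Under the Advantage Ratio?

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Gopalan (2020) showed that a near-best item of a random utility model can be learned from the winners of $k$-subsets, provided that the *advantage ratio* of two items grows with their score gap at some rate $c$. This hypothesis concerns first places only. We ask what it guarantees when the learner sees the first $m$ places. If it holds in every subset of at most $k$ items, then even with arbitrarily dependent utilities the minimax $(\epsilon,\delta)$-PAC sample complexity is
$$\Theta\Big(\frac{\kappa}{c^2\epsilon^2}\Big(\frac nk\ln\frac1\delta+\ln k\Big)\Big),\qquad \kappa=\min\Big\{k-m,\ 1+\frac{\ln\frac{k}{mc\epsilon}}{\ln\frac{k}{k-m}}\Big\}.$$
A ranking of depth $m$ is therefore worth about $k/\kappa$ winners, rather than $m$. At high accuracy this is $k/(k-m)$, so revealing half of the ranking gains only a constant factor. The lower bound holds for iid noise of known law. We also show that the previously claimed $m$-fold gain fails even when the hypothesis holds for every score vector, and that in this case a large pool of items restores it.

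## 1 Introduction

In a random utility model (RUM), each item draws a random utility and items are preferred in the order of their draws. A learner searching for the best of $n$ items can display $k$ of them and record the winner, or it can request the top $m$. In the Plackett-Luce model the longer answer is worth about $m$ winners [SG19].

Saha and Gopalan [SG20] went beyond Plackett-Luce by introducing the advantage ratio $Pr(i|S)/Pr(j|S)$. They proved that if this ratio is at least $1+c(\theta_i-\theta_j)$, then $O(\frac{n}{c^2\epsilon^2}\ln\frac k\delta)$ winners identify an $\epsilon$-optimal item. Their Theorem 7 states that, under the same hypothesis, top-$m$ feedback divides this bound by $m$.

The hypothesis, however, says nothing directly about second place. The proof of that theorem applies it to pairwise frequencies extracted from the whole top-$m$ list, and these are different quantities from winning probabilities. This raises a basic question: *how much information does an advantage in winning force into the rest of the ranking?*

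**Our contributions:** The answer depends on where the hypothesis is assumed to hold. Write $\gamma=c\epsilon$.

| The advantage ratio is controlled on | Minimax sample complexity, up to constants |
|---|---|
| the $k$-subsets of the instance | $\gamma^{-2}\big(n\ln\frac1\delta+k\ln k\big)$, for every $m$ |
| all its subsets of size at most $k$ | $\kappa\gamma^{-2}\big(\frac nk\ln\frac1\delta+\ln k\big)$ |
| all score vectors, with iid noise | $\gamma^{-2}\big(\frac nm+\kappa\big)\ln\frac1\delta$, if $m\le k^{1/3}$, $\delta\le\frac1k$, $\gamma\le k^{-7}$ |

The first two rows are the endpoints of our main result, Corollary 6, which is tight in all parameters. Its upper bound needs no independence between utilities. Already for $m=1$, it replaces the factor $\ln k$ in [SG20] by an additive term and shows that this term is necessary.

The third row is the strongest reading of the hypothesis. It gives an information-theoretic counterexample to [SG20, Theorem 7]. Our bounds for this reading match in the displayed range and for large $n$, but not everywhere.

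**Related Work:** The closest work is [SG20]. For Plackett-Luce, [SG19] obtains the $m$-fold gain up to a factor $\ln k$, and removes that factor for winner feedback when smaller sets may be played. A ratio condition on all subsets also defines the $p$-separable choice models of [FCR22, YF23], which are studied under winner feedback. Ranked feedback has been analysed in a Mallows-type model [FT22]. For log-concave noise, [AMM26] compares winners with full rankings in recovering the whole order. The effect of subset size on estimation is studied in [VY17], and correlated noise with winner feedback in [GS22]. We know of no earlier determination of the value of ranking depth under a hypothesis on winners alone.

Several of our tools are standard. The accuracy schedule is in the style of median elimination [EMM06]. Our rank weights are those of a U-statistic [H48], of the kind used in best-of-$n$ estimation [N+21]. Rank-breaking and its weighted forms appear in [APX14, KO16]. Our second algorithm follows the idea of sequential elimination [P64], and the lower bounds use the change of measure of [KCG16].

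**Organization:** Sections 2 and 3 set up the problem. Section 4 relates rankings to the winners of smaller subsets. Section 5 gives the optimal algorithm and the matching lower bound. Section 6 treats the hypothesis as a property of the noise law, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For a distribution function $F$, let $\bar F=1-F$. The symbols $\lesssim,\gtrsim,\asymp,O,\Theta$ hide absolute constants only.

### 2.1 Random Utility Models and the Advantage Ratio

An *instance* consists of scores $\theta\in\mathbb R^n$, which may be tied, and a joint law for almost surely distinct utilities $X_1,\dots,X_n$. It is *iid* if $X_i=\theta_i+\zeta_i$, where the $\zeta_i$ are iid with a density. We write $Pr(i|T)$ for the probability that $i$ has the largest utility in $T$.

**Definition 1 (Advantage classes).** Fix $c>0$. An instance satisfies $\mathrm{AR}_t$ if
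$$Pr(i|T)\ge\big(1+c(\theta_i-\theta_j)\big)Pr(j|T)$$
whenever $|T|=t$, $i,j\in T$ and $\theta_i\ge\theta_j$.

- For $2\le q\le k$, the class $\mathcal C_q$ contains all instances satisfying $\mathrm{AR}_t$ for $q\le t\le k$.
- The class $\mathcal N$ contains the iid instances whose noise law satisfies $\mathrm{AR}_k$ for *every* score vector.

Sending scores to $-\infty$ shows that $\mathcal N\subseteq\mathcal C_2\subseteq\dots\subseteq\mathcal C_k$. The Min-AR condition of [SG20] is $\mathrm{AR}_k$, with our $c$ in place of their $4c/(1-2c)$.

## 3 Problem Setting

### 3.1 Feedback model

Fix $1\le m<k\le n$. In each round the learner chooses a set $S$ of exactly $k$ items. Fresh utilities are drawn, and the learner sees the $m$ items of $S$ with the largest utilities, in order. Thus $m=k-1$ is a full ranking. We write $R_i$ for the rank of $i$ in $S$, the winner having rank 1.

**Remark 1.** In [SG20], rankings are described both as the order of the random utilities and as successive draws of a winner without replacement. These agree for Gumbel noise but not in general. We study the former, which is the ranking that a RUM generates. Under the latter, a round is by definition $m$ winner queries, and our lower bounds do not apply.

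### 3.2 PAC Performance Objective

An item is *$\alpha$-good in $S$* if its score exceeds $\max_{j\in S}\theta_j-\alpha$, and *$\alpha$-bad* otherwise. An algorithm is $(\epsilon,\delta)$-PAC on a class if, on every instance in it, the algorithm stops almost surely and with probability at least $1-\delta$ returns an item that is $\epsilon$-good in $[n]$. Let $\mathsf{SC}(\mathcal C)$ be the infimum of the worst-case expected number of rounds over such algorithms.

Throughout, $\gamma=c\epsilon\le10^{-4}$ and $\delta\le1/10$. Unless stated otherwise we rescale scores so that $c=1$ and $\epsilon=\gamma$. Put
$$\lambda=\ln\frac{k}{k-m},\qquad \kappa=\min\Big\{k-m,\ 1+\frac1\lambda\ln\frac{k}{m\gamma}\Big\}.$$
Note that $m/k\le\lambda\le m/(k-m)$.

## 4 Connecting Top-$m$ Rankings to Winners of Smaller Subsets

A top-$m$ ranking of $S$ reveals the winner of every subset of $S$ that contains one of the $m$ listed items. Small subsets are more informative, since their best item wins more often. They are also more likely to miss the list altogether. The quantity $\kappa$ is the size at which these misses become negligible.

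For $2\le s\le k$ and distinct $i,j\in S$, define
$$w_r=\binom{k-1-r}{s-2}\Big/\binom{k-2}{s-2}\quad(1\le r<k),\qquad w_k=0,$$
$$W_{ij}=w_{R_i}\,\mathbf 1(R_i\le m,\ R_i<R_j).$$
The statistic $W_{ij}\in[0,1]$ is observable. For $0<\alpha\le1$, let $s(\alpha)$ be the least $s\in\{q,\dots,k\}$ with $s\,w_{m+1}\le\alpha/16$.

**Lemma 2 (Weighted rank-breaking).** *Let $\mu_{ij}$ be the average of $Pr(i|T)$ over the $s$-subsets $T\subseteq S$ that contain $i$ and $j$. Then*
$$\mu_{ij}-w_{m+1}\le\mathbf E W_{ij}\le\mu_{ij}.$$
*Moreover $s(\alpha)$ exists, and $s(\gamma/y)\lesssim(1+\ln y)(q+\kappa)$ for all $y\ge1$.*

The subroutine **Battle**$(S,\alpha,p)$ uses the weights for $s=s(\alpha)$ and plays $S$ for $\lceil1024\,s\alpha^{-2}\ln(1/p)\rceil$ rounds. It declares that $i$ *defeats* $j$ if the total of $W_{ij}$ exceeds $1+\alpha/4$ times the total of $W_{ji}$. Two items cannot defeat each other.

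**Lemma 3 (Accuracy of a battle).** *Consider an instance in $\mathcal C_q$, and let $i$ have the largest score in $S$. Call $j\ne i$ misjudged if $j$ defeats $i$, or if $j$ is $\alpha$-bad and $i$ does not defeat it. Each $j$ is misjudged with probability at most $p$.*

Both lemmas are proved in Appendix A.

## 5 An Optimal Algorithm for Top-$m$ Feedback

### 5.1 The *Weighted-Battle* algorithm

Let $\alpha_\ell=\gamma/(4\ell^2)$ and $\delta_\ell=\delta/2^{\ell+1}$. Whenever an undefeated item is requested and none exists, any item of the set is used.

> **Algorithm 1 (Weighted-Battle).** Set $A=[n]$.
>
> 1. For $\ell=1,2,\dots$, while $|A|>k$, form $\lfloor|A|/k\rfloor$ disjoint $k$-subsets of $A$. On each such $S$, run Battle$(S,\alpha_\ell,\delta_\ell/8)$.
>    - If $k<8$, keep one undefeated item of $S$ and remove the others from $A$.
>    - If $k\ge8$, remove the $\lfloor k/8\rfloor$ items of $S$ that defeat the fewest others.
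> 2. Pad $A$ arbitrarily to a $k$-set $S$. Run Battle$(S,\gamma/2,\delta/(2k))$ and return an undefeated item.

**Key idea:** Only an eighth of each group is removed. If a group has many good items, one of them survives automatically. If it has few, the best item only needs to be judged correctly against most of the others. Hence a union bound over $k$ items is needed only in the last battle.

**Theorem 4 (Correctness and sample complexity).** *Algorithm 1 is $(\epsilon,\delta)$-PAC on $\mathcal C_q$ and always stops within*
$$O\Big(\frac{q+\kappa}{\gamma^2}\Big(\frac nk\ln\frac1\delta+\ln k\Big)\Big)$$
*rounds.*

The proof is in Appendix B.1.

### 5.2 Sample Complexity Lower Bound

**Theorem 5 (Lower bound).** *For all $k,m,q,\gamma$ there is a noise density with the following properties. For every $n\ge k$, its iid instances with score vectors $0,\epsilon e_1,\dots,\epsilon e_n$ satisfy $\mathrm{AR}_t$ for all $q\le t\le n$. Any algorithm that is $(\epsilon,\delta)$-PAC on these instances needs, on one of them,*
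$$\Omega\Big(\frac{q+\kappa}{\gamma^2}\Big(\frac nk\ln\frac1\delta+\ln k\Big)\Big)$$
*rounds in expectation.*

The proof is in Appendix B.2. It gives the best item two separate advantages. A slight advantage in the upper tail meets the hypothesis in large subsets. A second advantage, which operates only when the item's utility is low, meets it in small subsets. The second one almost never reaches the top $m$ places of a $k$-set.

**Corollary 6 (The value of ranking depth).** *For all $2\le q\le k\le n$ and $1\le m<k$,*
$$\mathsf{SC}(\mathcal C_q)\asymp\frac{q+\kappa}{\gamma^2}\Big(\frac nk\ln\frac1\delta+\ln k\Big).$$
*The same holds for the iid instances of $\mathcal C_q$.*

**Remark 2.** Since $\kappa\asymp k$ at $m=1$, top-$m$ feedback improves on winner feedback by a factor of order $k/(q+\kappa)$. On $\mathcal C_k$, even a full ranking gains only a constant. On $\mathcal C_2$ with $m\le k/2$, the gain is of order
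$$\max\Big\{1,\ \frac{m}{\ln(k/(m\gamma))}\Big\}.$$
For any fixed $k,m$ and small enough $\gamma$, the gain on $\mathcal C_2$ is of order $k/(k-m)$. It is then governed by the number of places that remain hidden.

## 6 Results for an Advantage Ratio Guaranteed by the Noise Law

The noise in Theorem 5 only has to meet the hypothesis at the score vectors used there. We now turn to $\mathcal N$, where it must do so at all of them.

### 6.1 Algorithm for large pools

Let $\phi(r)=(m+1-r)_+/m$. Its average over the $k$ ranks is $\bar\phi=(m+1)/(2k)$.

> **Algorithm 2 (Balance-Elimination).** Set $A=[n]$.
>
> 1. For $\ell=1,2,\dots$, while $|A|\ge2k$, put $n'=|A|$ and $\beta=2^{-14}\alpha_\ell$, and give each item balance 0. Repeat the following, ending the stage as soon as $\lfloor n'/4\rfloor$ items have been removed.
>    - Play a uniformly random $k$-subset of $A$. Add $\phi(R_i)-(1+\beta)\bar\phi$ to the balance of each played item $i$.
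>    - Remove from $A$, one at a time, the items with balance at most $-\beta^{-1}\ln(1/\delta_\ell)$.
> 2. Run Algorithm 1 on $A$ with $q=2$, accuracy $\gamma/2$ and confidence $\delta/2$.

**Theorem 7 (Correctness and sample complexity).** *Algorithm 2 is $(\epsilon,\delta)$-PAC on $\mathcal N$ and always stops within*
$$O\Big(\frac1{\gamma^2}\Big(\frac nm\ln\frac1\delta+\kappa\ln\frac k\delta\Big)\Big)$$
*rounds.*

The proof is in Appendix C.1.

### 6.2 Lower Bound: the last two contenders

**Theorem 8 (Lower bound).** *We always have $\mathsf{SC}(\mathcal N)\gtrsim\frac{n}{m\gamma^2}\ln\frac1\delta$. If $\gamma\le k^{-7}$, then also*
$$\mathsf{SC}(\mathcal N)\gtrsim\frac{\min\{\kappa,\ k^2/m^3\}}{\gamma^2}\ln\frac1\delta.$$
*Each bound holds for a known noise law that satisfies $\mathrm{AR}_t$ for every $t$ and every score vector.*

The first bound is the Gumbel bound of [SG19, SG20]. The second is new. Both are proved in Appendix C.2. They match Theorem 7 in the range of the table, and also whenever $n\ge m\kappa\ln k$.

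For example, take $n=k$ large, $m=\lfloor k^{1/3}\rfloor$, $\gamma=e^{-m}$ and $\delta=1/k$. Then $\mathsf{SC}(\mathcal N)\asymp k\gamma^{-2}\ln k$, as with winners alone. This exceeds the bound of [SG20, Theorem 7] by a factor of order $k^{1/3}$.

**Remark 3.** Lemma 2 of [SG20] bounds the advantage ratio below by
$$\inf_z\frac{Pr(X_i>\max(X_j,z))}{Pr(X_j>\max(X_i,z))}.$$
If this smaller quantity is at least $1+c(\theta_i-\theta_j)$, the $m$-fold gain does hold. Indeed, take $z$ to be the $m$-th largest of the other utilities, or $-\infty$ if $m=k-1$. The proof of Lemma 3 then works with unit weights and $2k/m$ in place of $s$. So the variational bound is a strictly stronger hypothesis for learning from rankings.

## 7 Conclusion and Future Directions

Under the advantage ratio alone, the best use of a ranking in the worst case is to simulate winners of smaller subsets. The smallest size that can be simulated accurately determines the sample complexity.

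Two questions remain. One is to close the gap between Theorems 7 and 8 outside the ranges above. The other comes from the fact that our hard noise laws depend on $k$, $m$ and $\gamma$, as is permitted in a minimax bound. It would be useful to characterize the fixed laws that enjoy the $m$-fold gain.

# Supplementary Material

## A Appendix for Section 4

### A.1 Proof of Lemma 2

Condition on the full ranking of $S$. Let $T$ consist of $i$, $j$ and $s-2$ uniformly chosen other items. Item $i$ wins $T$ exactly when $R_i<R_j$ and $T$ avoids the $R_i-1$ items ahead of $i$. Hence $\mu_{ij}=\mathbf E[w_{R_i}\mathbf 1(R_i<R_j)]$. The weights are nonincreasing, so dropping the terms with $R_i>m$ loses at most $w_{m+1}$.

If $s\ge k-m+1$, then $w_{m+1}=0$, so $s(\alpha)$ exists. In general $w_{m+1}\le(1-m/k)^{s-2}=e^{-\lambda(s-2)}$. Also
$$se^{-\lambda(s-2)/2}\le2+\frac{2}{e\lambda}\le\frac{3k}m.$$
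Thus $sw_{m+1}\le\alpha/16$ whenever $s\ge2+\frac2\lambda\ln\frac{48k}{m\alpha}$. It follows that
$$s(\alpha)\le\max\Big\{q,\ \min\Big\{k-m+1,\ 3+\frac2\lambda\ln\frac{48k}{m\alpha}\Big\}\Big\}.$$
Substituting $\alpha=\gamma/y$ gives the claim. ∎

### A.2 Proof of Lemma 3

By $\mathrm{AR}_s$, item $i$ is a most likely winner of each $s$-subset of $S$ that contains it. Hence $\mu:=\mu_{ij}\ge1/s$. Lemma 2 and $\mathrm{AR}_s$ give
$$(1-\alpha/16)\mu\le\mathbf EW_{ij}\le\mu,\qquad \mathbf EW_{ji}\le\mu.$$
If $j$ is $\alpha$-bad, they also give $\mathbf EW_{ji}\le\mu/(1+\alpha)\le(1-\alpha/2)\mu$. Define
$$Y=\begin{cases}(1+\alpha/4)W_{ij}-W_{ji}&\text{if $j$ is $\alpha$-good},\\ W_{ij}-(1+\alpha/4)W_{ji}&\text{if $j$ is $\alpha$-bad}.\end{cases}$$
In either case $\mathbf EY\ge\alpha\mu/8$, $\mathbf EY^2\le4\mu$ and $|Y|\le2$. Item $j$ can be misjudged only if the total of $Y$ is nonpositive. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
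$$\mathbf Ee^{-\alpha Y/64}\le1-\frac{\alpha^2\mu}{1024}\le\exp\Big(-\frac{\alpha^2}{1024s}\Big).$$
Independence of the rounds and Markov's inequality finish the proof. ∎

## B Appendix for Section 5

### B.1 Proof of Theorem 4

We claim that a given group in stage $\ell$ retains one of its $\alpha_\ell$-good items with probability at least $1-\delta_\ell$. Let $i$ be a best item of the group.

If no item is misjudged, then $i$ is undefeated and every undefeated item is good. For $k<8$, the claim follows by a union bound.

Let $k\ge8$. If more than $\lfloor k/8\rfloor$ items are good, one of them is retained, so suppose otherwise. By Markov's inequality, with probability at least $1-\delta_\ell$ at most $k/8$ items are misjudged. Then $i$ defeats at least $3k/4$ items. There are at most $k^2/2$ defeats in total, so at most $2k/3$ items defeat that many. At least $k/3$ items therefore defeat strictly fewer than $i$ does, and $i$ is retained.

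In each stage, apply the claim to the group containing a best item of $A$, unless that item is left ungrouped. We have $\sum\alpha_\ell<\gamma/2$ and $\sum\delta_\ell=\delta/2$. By a union bound, the last battle loses less than $\gamma/2$ in score except with probability $\delta/2$. This proves correctness.

Each group loses at least $k/16$ items, and the groups cover at least half of $A$. So $|A|\le(31/32)^{\ell-1}n$ at the start of stage $\ell$. By Lemma 2, Step 1 costs at most a constant times
$$\frac nk\,\frac{q+\kappa}{\gamma^2}\ln\frac1\delta\ \sum_{\ell\ge1}\ell^6(31/32)^{\ell-1}.$$
Step 2 costs $O((q+\kappa)\gamma^{-2}\ln(k/\delta))$. ∎

### B.2 Proof of Theorem 5

We use the following result, in which each $k$-set is regarded as an arm.

**Lemma 9 ([KCG16, Lemma 1]).** *Suppose two instances have mutually absolutely continuous feedback laws $P_S,P'_S$ for each $S$. Suppose an algorithm stops almost surely, having played each $S$ a total of $N_S$ times. For every event $\mathcal E$ determined at stopping,*
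$$\sum_S\mathbf E[N_S]\,KL(P_S,P'_S)\ge kl\big(P(\mathcal E),P'(\mathcal E)\big),$$
*where $kl$ is the binary relative entropy.*

The next lemma, which is the classical solution of Abel's functional equation, lets us work on the quantile scale.

**Lemma 10.** *Let $h$ be a density on $[0,1]$ that is bounded and bounded away from zero. Suppose its distribution function satisfies $\psi(v)<v$ on $(0,1)$. There is a strictly increasing, absolutely continuous distribution function $F$ such that, for $\zeta\sim F$, the variable $F(\zeta+\epsilon)$ has density $h$.*

*Proof.* Let $F$ be affine on $[-\epsilon,0]$, running from $\psi(1/2)$ to $1/2$. Extend it by $F(x-j\epsilon)=\psi^{\circ j}(F(x))$ for $j\in\mathbb Z$. The map $\psi$ is bi-Lipschitz and has no interior fixed point. Hence $F$ is locally Lipschitz and strictly increasing, with limits 0 and 1. Finally,
$$Pr\big(F(\zeta+\epsilon)\le F(x)\big)=F(x-\epsilon)=\psi(F(x)).\qquad∎$$

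Put $V_i=F(X_i)$. Under the score vector $0$, with law $P_0$, all the $V_i$ are uniform. Under $\epsilon e_a$, with law $P_a$, the variable $V_a$ has density $h$ instead. By symmetry among the other items, $\mathrm{AR}_t$ holds as soon as
$$t\int_0^1v^{t-1}h(v)\,dv\ge1+\gamma.\tag{1}$$

**Step 1: the density.** Let $d=k-m$ and $s=\max\{q,\lfloor\kappa/24\rfloor\}\asymp q+\kappa$. Take $h=1+h_1+h_2$, where
$$h_1(v)=-6\gamma\,\frac{\mathrm d}{\mathrm dv}\big[v^s(1-v)\big].$$
Direct calculation gives $|h_1|\le6\gamma$ and
$$\int_0^1h_1^2=\frac{36\gamma^2s}{4s^2-1}\le\frac{12\gamma^2}s.$$

If $s=q$, let $h_2(v)=\gamma(2v-1)/s$. If $s>q$, put
$$v_0=e^{-6\lambda},\qquad B=8\gamma v_0^{-s},\qquad b=\max\{2,2B\},$$
$$h_2(v)=\frac Bb\Big(b(v/v_0)^{b-1}-1\Big)\mathbf 1(v\le v_0).$$
In this case $-1/2\le h_2$ and $|h_2|\le B$.

In both cases $h_2$ has integral zero and a nonpositive primitive $\int_0^v h_2$. So $h\ge1/3$, and Lemma 10 applies. Since $h(0)<1<h(1)$, the resulting noise has exponential tails and may be centred.

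**Step 2: the advantage ratio.** Integration by parts shows that $h_1$ and $h_2$ both contribute nonnegatively to (1). The contribution of $h_1$ is
$$\frac{6\gamma\,t(t-1)}{(t+s-1)(t+s)},$$
which is at least $\gamma$ for $t\ge s$. This settles the case $s=q$.

Now let $s>q$ and $2\le t\le s$. The contribution of $h_2$ is
$$\frac Bb\,v_0^t\,\frac{(t-1)(b-1)}{t+b-1}\ \ge\ \frac{B}{8b}\,v_0^t\min\{t,b\}.$$
If $b\le t$, the right side equals $\gamma v_0^{t-s}\ge\gamma$. Otherwise $b=2B$, and it suffices to show $tv_0^t\ge16\gamma$.

- If $\lambda t\le1$, then $tv_0^t\ge2e^{-6}\ge16\gamma$.
- If $\lambda t>1$, then $k/m\le1+1/\lambda\le2t$. Since $\kappa\ge2$, we have $\lambda\kappa\le2\ln\frac{k}{m\gamma}$. Hence $v_0^t\ge e^{-\lambda\kappa/4}\ge\sqrt{m\gamma/k}$, and so $tv_0^t\ge\sqrt\gamma\ge16\gamma$.

**Step 3: the information in one round.** Let $O$ be the feedback from a set containing $a$. Its likelihood ratio is
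$$\rho=\mathbf E_0[h(V_a)\mid O]\ge1/3.$$
Put $Z=\mathbf E_0[h_2(V_a)\mid O]$. If $s=q$, then $\mathbf E_0Z^2\le\gamma^2/s$.

Suppose $s>q$, so that $s\le d/24$. Let $V_{(m)}$ be the $m$-th largest of the $k$ uniforms. By Rényi's representation, $-\ln V_{(m)}$ has the law of $\sum_{l=d+1}^kE_l/l$, with $E_l$ independent standard exponentials. Hence
$$\mathbf E_0V_{(m)}^{-d/2}=\prod_{l=d+1}^k\Big(1-\frac d{2l}\Big)^{-1}\le e^{d\lambda},$$
and Markov's inequality gives $P_0(V_{(m)}\le v_0)\le e^{-2d\lambda}$. Ranks are independent of order statistics, so
$$\pi:=P_0(V_a\le v_0,\ R_a\le m)\le\frac mk e^{-2d\lambda}.$$
In particular $\pi\le e^{-\lambda}=d/k$.

By Jensen's inequality, $\mathbf E_0[Z^2;R_a\le m]\le B^2\pi$. On the event $R_a>m$, which has probability $d/k$, the variable $Z$ is constant by symmetry. Since $\mathbf E_0Z=0$, this constant has absolute value at most $B\pi k/d$. That event therefore contributes at most $B^2\pi^2k/d\le B^2\pi$. Altogether,
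$$\mathbf E_0Z^2\le2B^2\pi\le128\gamma^2\lambda e^{12\lambda s-2\lambda d}\le128\gamma^2\lambda e^{-\lambda d}\le\frac{128\gamma^2}{d}\le\frac{16\gamma^2}{3s}.$$

In both cases,
$$\mathbf E_0(\rho-1)^2\le2\int h_1^2+2\,\mathbf E_0Z^2\le35\gamma^2/s.$$
Since $KL\le\chi^2$ and $\rho\ge1/3$, the one-round divergence in either direction is at most $D=105\gamma^2/s$. It is zero for sets that omit $a$.

**Step 4: change of measure.** Let $\tau$ be the stopping time, $N_a$ the number of plays containing $a$, and $x_a=P_0(\text{output }a)$. Under $P_a$, the output must be $a$ with probability at least $1-\delta$.

At least $n-1$ items have $x_a\le1/2$. For each of them, Lemma 9 gives
$$D\,\mathbf E_0N_a\ge kl(1/2,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}.$$
Since $\sum_aN_a=k\tau$,
$$\mathbf E_0\tau\gtrsim\frac{n}{kD}\ln\frac1\delta.\tag{2}$$

Some item has $x_a\le1/n$. For this item, Lemma 9 in the other direction gives
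$$D\,\mathbf E_a\tau\ge kl(0.9,1/n)\ge0.4\ln n.$$
The larger of the two lower bounds proves the theorem. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 7

**Step 1: a consequence of the hypothesis.** Let $u=m/(2k)$, and choose $x$ with $\bar F(x)=u$. Consider $t=\lceil1/(4u)\rceil\le k-1$ items of score 0 and one item of score $-31$.

By $\mathrm{AR}_{t+1}$, the weak item wins with probability at most $1/(32t)\le u/8$. It also wins with probability at least $\bar F(x+31)(1-u)^t\ge\bar F(x+31)/4$. Hence the interval $(x,x+31]$ has noise mass at least $u/2$.

For $\alpha\le1$, cut this interval into at most $32/\alpha$ pieces of length at most $\alpha$. The Cauchy–Schwarz inequality gives
$$Pr(x<\zeta_i<\zeta_j<\zeta_i+\alpha)\ge\alpha u^2/256.\tag{3}$$

**Step 2: one stage.** Write $\alpha=\alpha_\ell$. Let $i$ be a best item at the start of the stage, and judge goodness relative to $i$. If more than $\lfloor n'/4\rfloor$ items are $\alpha$-good, one of them survives. Otherwise, at least $n'/2$ bad items remain throughout the stage.

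Condition on the past and on $i$ being played. The expected number of its bad companions is at least $(k-1)/2\ge k/4$. Let $R^0$ be the rank of $\zeta_i$ among the $k$ noises, which is uniform. Let $M$ count the bad companions $j$ with $\zeta_i<\zeta_j<\zeta_i+\alpha$. Then $R_i\le R^0-M$, so
$$\phi(R_i)\ge\phi(R^0)+\frac Mm\,\mathbf 1(R^0\le m+1).$$

For a fixed $j$, with probability at least $1/2$ fewer than $m$ of the other $k-2$ noises exceed $x$. This is independent of the event in (3), and together they imply $R^0\le m+1$. Using $\bar\phi\le2u$,
$$\mathbf E\phi(R_i)\ge\bar\phi+\frac{k}{4m}\cdot\frac{\alpha u^2}{512}\ge(1+2\beta)\bar\phi.$$
Since $0\le\phi\le1$,
$$\mathbf Ee^{-\beta\phi(R_i)}\le1-\beta(1-\beta/2)\,\mathbf E\phi(R_i)\le e^{-\beta(1+\beta)\bar\phi}.$$
So $\exp(-\beta\cdot\text{balance of }i)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, $i$ is removed with probability at most $\delta_\ell$. Correctness now follows by summing errors as in B.1.

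**Step 3: the number of rounds.** Freeze each balance at removal. Every round lowers the sum of the balances by exactly $\beta(m+1)/2$. No balance falls below $-\beta^{-1}\ln(1/\delta_\ell)-1$. Hence the stage lasts $O\big(\frac{n'}{m\alpha_\ell^2}\ln\frac1{\delta_\ell}\big)$ rounds.

Since $n'\le(7/8)^{\ell-1}n$, these costs sum to $O(\frac{n}{m\gamma^2}\ln\frac1\delta)$. At the end $k\le|A|<2k$, and Theorem 4 bounds the remaining cost. ∎

### C.2 Proof of Theorem 8

For the first bound, use Gumbel noise and the score vectors $0$ and $\gamma e_a$. The ranking is then generated by successive winners. When $t$ items remain and $a$ is among them, the next place contributes divergence
$$\ln\Big(1+\frac{e^\gamma-1}t\Big)-\frac\gamma t\le\frac{\gamma^2}t.$$
Under $P_0$, item $a$ is among them with probability $t/k$. By the chain rule, the divergence per round is at most $m\gamma^2/k$, and (2) applies with this value of $D$.

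The second bound follows from the first if $k$ is bounded or $m>\sqrt k$. So assume that $k$ is large and $m\le\sqrt k$. We may also assume $m\ge\ln k$. Indeed, extra ranks only help the learner, and $\min\{\kappa,k^2/m^3\}\asymp k$ for all $m\le\lceil\ln k\rceil$.

We construct a law that satisfies the hypothesis with an absolute constant $c_*$, and use accuracy $\epsilon=\gamma/c_*\lesssim k^{-7}$. Rescaling then gives any prescribed $c$. Put
$$L=\min\{m,\ln(1/\epsilon)\}\ge\ln k,\qquad\text{so that}\quad\kappa\asymp kL/m.$$

The noise will have a comb-shaped density over a range of quantiles. If the inferior items sit between the teeth, they cannot detect an $\epsilon$-shift of a contender in that range. A spike below the comb, which rarely reaches the top $m$, keeps the advantage ratio large.

**Step 1: the noise.** Choose the integer $z_0$ with $10^4m/k\le e^{-z_0}<10^4em/k$. Put
$$z_1=z_0+\lfloor\ln(L/20)\rfloor,\qquad \omega=k^{-2}e^{-L/4}.$$
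Then
$$\epsilon/\omega\le k^2\epsilon^{3/4}\lesssim k^{-13/4}.\tag{4}$$

Let $\varphi(y)=2\sin^2(\pi y)\mathbf 1(0\le y\le1)$. On each *cell* $[z,z+1)$, $z\in\mathbb Z$, define a probability density $\varphi_z$ as follows.

- **Spike**, $z=z_0$: let $\varphi_z(x)=\omega^{-1}\varphi\big((x-z-\frac12)/\omega\big)$.
- **Comb**, $z_0<z\le z_1$: let $\varphi_z$ be uniform on the union of the *teeth* $[4\epsilon p,4\epsilon p+\epsilon]$, $p\in\mathbb Z$, that lie in $z+[0.1,0.9]$.
- **Plain**, all other $z$: let $\varphi_z(x)=\varphi(x-z)$.

Set
$$g=\sum_ze^{-z}\varphi_z,\qquad\Lambda(x)=\int_x^\infty g,\qquad F=e^{-\Lambda}.$$
The noise has distribution function $F$ and density $f=gF$. Summing geometric series gives
$$e^{-x}/2\le\Lambda(x)\le5e^{-x}.\tag{5}$$

**Step 2: the hypothesis holds for all sets and scores.** Take any finite set $S$ containing items with $\theta_j=0$ and $\theta_i=\Delta>0$. Let
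$$K=\sum_{l\in S}e^{\theta_l}\ge1,\qquad F_S(x)=\prod_{l\in S}F(x-\theta_l).$$
By (5), $\exp(-5Ke^{-x})\le F_S(x)\le\exp(-Ke^{-x}/2)$. By Tonelli's theorem,
$$Pr(i|S)=\int g(x-\theta_i)F_S(x)\,dx=\int\Lambda(x-\theta_i)\,dF_S(x),$$
and likewise for $j$. Therefore
$$Pr(j|S)\le5\int e^{-x}F_S(x)\,dx\le\frac{10}K,\qquad Pr(i|S)\ge\frac{e^\Delta}{10}Pr(j|S).$$
The second inequality handles $\Delta\ge4$. For $\Delta\le4$, put $J(x)=\int_{x-\Delta}^xg$. It suffices to prove
$$Pr(i|S)-Pr(j|S)=\sum_{l\in S}\int J(x)\,g(x-\theta_l)\,F_S(x)\,dx\gtrsim\frac\Delta K.\tag{6}$$

Write $I_z=z+[1/4,3/4]$. We use two facts.

- **(a)** If cell $z$ is plain, or if it is a comb and $\Delta\ge10\epsilon$, then $J\gtrsim\Delta e^{-z}$ on $I_z$. To see this, integrate $g$ over $[x-\min\{\Delta,0.1\},x]$.
- **(b)** If $[y,y+1/2]$ avoids the spike cell, then $\int_y^{y+1/2}g\gtrsim e^{-y}$. Indeed, it contains an interval of length $0.15$ inside some $z+[0.1,0.9]$.

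*Case 1: $\Delta\ge10\epsilon$ or $\ln K>z_1$.* Consider the four cells starting at $\lceil\ln K\rceil$. On them $F_S\ge e^{-5}$. Fact (a) applies to all but at most one of them. For each $l$, at most two of the four intervals $I_z-\theta_l$ meet the spike cell. So for some $z$ both facts apply, and term $l$ of (6) is $\gtrsim\Delta e^{\theta_l}/K^2$. Summing over $l$ proves (6).

*Case 2: $\Delta<10\epsilon$ and $\ln K\le z_1$.* On the spike cell, $F_S\ge\exp(-5e^{z_1-z_0})\ge e^{-L/4}$. By (4), $\Delta\le\omega/8$. Hence $J\gtrsim e^{-z_0}\Delta/\omega$ on the middle half of the spike's support. The term $l=j$ alone is then at least a constant times
$$e^{-2z_0}e^{-L/4}\Delta/\omega=k^2e^{-2z_0}\Delta\ge\Delta.$$
This proves (6) in the remaining case.

**Step 3: two nearly indistinguishable instances.** Take
$$\theta=(\epsilon,0,-\epsilon,\dots,-\epsilon),\qquad\theta'=(0,\epsilon,-\epsilon,\dots,-\epsilon).$$
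Call items 1 and 2 the *contenders*, and the others the *background*. Fix a played set. We bound $H^2=\sum(\sqrt p-\sqrt{p'})^2$ between its two feedback laws by revealing more information.

First reveal the background utilities, whose law is the same in both instances. Let $G$ be the event that at least $m$ of them exceed $z_0+2$. By (5), the expected number that do so is at least $(k-2)e^{-z_0-3}/4\ge100m$. A Chernoff bound gives $Pr(G^c)\le e^{-10m}$.

Next reveal a *record* for each played contender, according to the cell $z$ of its noise.

- If $G$ holds and $z\le z_0$, the record is the symbol "low".
- If cell $z$ is a comb, the record is $z$ together with the number of background utilities above the contender.
- Otherwise, the record is $z$ together with the exact utility.

Finally, if both contenders have the same comb record, reveal their order.

These data determine the feedback. A "low" contender is outside the top $m$. Every other contender can be placed among the background. The order of two such contenders follows from their exact utilities, their cells, their background counts, or the final bit.

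Now condition on the background. A contender whose noise lies in tooth $p$ has utility in $[4\epsilon p,4\epsilon p+2\epsilon]$ under either instance. Almost surely this interval contains no background utility, because background teeth are shifted to $[4\epsilon p'-\epsilon,4\epsilon p']$ and combs stay $0.1$ away from cell boundaries. So each comb record has the same probability under both instances, as does "low".

For a cell that is not a comb, let $f_z$ be the restriction of $f$ to it. The function $\sqrt{f_z}$ is Lipschitz on $\mathbb R$, so
$$\big\|\sqrt{f_z}(\cdot-\epsilon)-\sqrt{f_z}\big\|_2^2\le\epsilon^2\big\|(\sqrt{f_z})'\big\|_2^2.$$
Differentiating $\sqrt{gF}$ shows that the last squared norm is $O(\omega^{-2})$ for the spike and $O\big((e^{-z}+e^{-3z})F(z+1)\big)$ for a plain cell. By (5), the plain terms sum to $O(1)$, and those with $z>z_1$ sum to $O(e^{-z_1})$. The records are conditionally independent, and $H^2$ is subadditive over products. So the records contribute
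$$O\big(\epsilon^2e^{-z_1}+\epsilon^2\omega^{-2}Pr(G^c)\big)=O\Big(\frac{\epsilon^2m}{kL}\Big).$$
Here we used $\omega^{-2}Pr(G^c)\le k^4e^{L/2-10m}\le1/k$, which follows from $m\ge\max\{L,\ln k\}$.

It remains to account for the final bit. Each tooth has probability at most some $\eta\lesssim\epsilon m/k$. Consider a comb record of conditional probability $\mu>0$. The event that both contenders have this record has probability $\mu^2$ under both instances, so it has contributed nothing yet.

Contenders in different teeth are ordered by their teeth, symmetrically and regardless of their scores. Hence the bit splits $\mu^2$ into $\mu^2/2\pm\xi$ under $\theta$ and $\mu^2/2\mp\xi$ under $\theta'$, where $|\xi|\le\mu\eta$. This adds at most $8\xi^2/\mu^2\le8\eta^2$ to $H^2$.

The number of possible comb records is at most $z_1-z_0$ plus the number of background utilities above $z_0$. Its expectation is $O(m)$. By data processing,
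$$H^2\lesssim\epsilon^2\Big(\frac{m}{kL}+\frac{m^3}{k^2}\Big).\tag{7}$$

**Step 4: conclusion.** If all scores were equal, each possible tuple of contender ranks would have probability at least $1/k^2$. Using $\theta$ or $\theta'$ changes these ranks only if a contender's noise is within $2\epsilon$ of another noise. Since $\|f\|_\infty\lesssim1/\omega$, this has probability $O(k\epsilon/\omega)$, which is at most $1/(2k^2)$ by (4).

Given the contender ranks, the background is in uniformly random order. So the likelihood ratio of the two feedback laws lies in $[1/3,3]$. It follows that
$$KL\le\chi^2\le(1+\sqrt3)^2H^2.$$

The only $\epsilon$-good item is 1 under $\theta$ and 2 under $\theta'$. Lemma 9 and (7) now give
$$\mathbf E_\theta\tau\gtrsim\frac{\min\{kL/m,\ k^2/m^3\}}{\epsilon^2}\,kl(1-\delta,\delta).$$
Since $kL/m\asymp\kappa$, $\epsilon\asymp\gamma$ and $kl(1-\delta,\delta)\gtrsim\ln(1/\delta)$, the theorem follows. ∎
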